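\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\pH}{\mathsf{H}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Sharp obstructions to lifts over\\ finite products of convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conic optimization problem is often easier to solve when its cone is a projection of a slice of a product of simple cones. Extending work of Fawzi and Averkov, Saunderson showed that a cone with arbitrarily large $k$-neighborly sets has no such lift if every chain of faces in every factor has length at most $k+1$.

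This paper replaces the condition on chains by one that is necessary and sufficient: neighborliness always passes to a face of a single factor. For factors with short chains, we show that $N$ neighborly points force at least $\log(N/k)/\log(k+1)$ factors. This replaces a Ramsey-type bound and has the optimal order for fixed $k$. Finally, we give a higher-dimensional form of the obstruction. It shows that the real positive semidefinite cones, the cones of sums of squares, the cones of nonnegative polynomials, and their duals have no lift over any finite product of closed convex cones of smaller dimension. For $r\times r$ positive semidefinite matrices, the lower bound on the dimension of the largest factor rises from $r$ to the exact value $r(r+1)/2$.
\end{abstract}

\section{Introduction}

In conic optimization one minimizes a linear function over an affine slice of a convex cone. Solvers typically accept Cartesian products of cones from a short list, such as rays, second-order cones, exponential cones and small positive semidefinite cones $\cS_+^r$. The notion of a lift describes which other cones can be modeled in this way.

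\begin{definition}[\cite{GPT}]
Let $C$ and $K$ be closed convex cones. A \emph{$K$-lift} of $C$ is a representation $C=\pi(K\cap L)$ with $L$ a linear subspace and $\pi$ a linear map.
\end{definition}

We ask what the factors must look like when $C$ has a $K_1\times\cdots\times K_m$-lift, where $m$ is finite but otherwise unrestricted.

Fawzi~\cite{Faw} proved that second-order cones do not suffice for $\cS_+^3$. Averkov~\cite{Ave} proved that copies of $\cS_+^k$ do not suffice for any cone with arbitrarily large $k$-neighborly configurations. Saunderson~\cite{Sau} then showed that the only relevant feature of $\cS_+^k$ is the length of its chains of faces. These results are surveyed in~\cite[Section~5]{FGPST}. Saunderson's theorem is the strongest general result of this kind that we know of, and the purpose of this paper is to sharpen it.

\subsection{Neighborliness and our main results}

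\subsubsection{Neighborliness and chains of faces}

Write $\ell(K)$ for the largest number of members of a strictly increasing chain of nonempty faces of $K$. We have $\ell(K)\le\dim K+1$. Throughout, $k$ is a positive integer.

\begin{definition}\label{def:nb}
A finite family $(x_s)_{s\in S}$ of points of a cone $C$, with $|S|>k$, is \emph{$k$-neighborly in $C$} if for each $k$-element set $T\subset S$ there is $f_T\in C^*$ such that $\langle f_T,x_s\rangle=0$ exactly when $s\in T$. The cone has \emph{property $\pN_k$} if it contains arbitrarily large $k$-neighborly families.
\end{definition}

For instance, the matrices $vv^T$ with $v=(1,t,\ldots,t^k)$, $t\in\RR$, show that $\cS_+^{k+1}$ has property $\pN_k$.

\begin{theorem}[{Saunderson~\cite{Sau}}]\label{thm:sau}
Let $C$ be a proper cone with arbitrarily large $k$-neighborly families of generators of extreme rays. If $\ell(K_i)\le k+1$ for all $i$, then $C$ has no $K_1\times\cdots\times K_m$-lift.
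\end{theorem}

Our first result identifies the exact condition on the factors.

\begin{theorem}\label{thm:main}
For closed convex cones $K_1,\ldots,K_m$, the following are equivalent.
\begin{enumerate}
\item[(a)] No closed convex cone with property $\pN_k$ has a $K_1\times\cdots\times K_m$-lift.
\item[(b)] No face of any $K_i$ has property $\pN_k$.
\end{enumerate}
\end{theorem}

A factor satisfies (b) if $\ell(K_i)\le k+1$, so Theorem~\ref{thm:sau} is a special case. It also satisfies (b) if $\dim K_i\le 2k$, whereas Theorem~\ref{thm:sau} covers all cones of a given dimension only up to dimension $k$. Some non-polyhedral cones with arbitrarily long chains satisfy (b) as well (Section~\ref{sec:factors}).

\subsubsection{The number of factors}

If $C$ has just one $k$-neighborly family, of size $N$, then the argument of~\cite{Sau} bounds $N$ by the hypergraph Ramsey number $R_k(k+1;(k+1)^m)$. The resulting lower bound on $m$ is very weak, and \cite[Section~5]{Sau} asks for better ones. For $k=2$ and three-dimensional second-order cones, the recursion in~\cite{Faw} gives $m=\Omega(\log\log N)$. We obtain the correct order for every fixed $k$.

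\begin{theorem}\label{thm:count}
Suppose that $C$ contains a $k$-neighborly family of size $N$ and has a $K_1\times\cdots\times K_m$-lift with $\ell(K_i)\le k+1$ for all $i$. Then $N\le k(k+1)^m$, that is,
\[ m\ge \frac{\log(N/k)}{\log(k+1)}.\]
\end{theorem}

\subsubsection{Neighborliness along hyperplanes}

Neighborliness asks that small subsets of a family of points be cut out by supporting functionals. The main examples in~\cite{Ave,Sau} satisfy more: they contain a family parametrized by an open set in $\RR^n$ in which whole hyperplane sections are cut out. To express this, write $x=(u,v)$ and $y=(p,q)$ for points of $\RR^{n-1}\times\RR$, and put
\[ \tau(x,y)=v+q+\langle u,p\rangle. \]
For each $y$, the equation $\tau(\cdot,y)=0$ defines a hyperplane.

\begin{definition}\label{def:H}
A cone $C$ has \emph{property $\pH_{n,d}$} if there are an open ball $U\subset\RR^n$ centered at $0$, a constant $c>0$, and Borel maps $\beta:U\to C$ and $\alpha:U\to C^*$ such that
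\[ c\,\tau(x,y)^{2d}\le\langle\alpha(y),\beta(x)\rangle\le\tau(x,y)^{2d}\qquad\text{for all }x,y\in U.\]
\end{definition}

If $F$ is a pointed cone with span $E$, a \emph{degeneration} of $F$ is a proper cone in $E$ that is a limit of cones $A_jF$ with $A_j\in\mathrm{GL}(E)$.

\begin{theorem}\label{thm:dim}
Let $n\ge2$ and $d\ge1$. Suppose that $C$ has property $\pH_{n,d}$ and a $K_1\times\cdots\times K_m$-lift, where the $K_i$ are arbitrary closed convex cones.
\begin{enumerate}
\item[(a)] Some $K_i$ has dimension at least $\binom{n+2d}{n}$.
\item[(b)] If $d=1$ and the factors are pointed, then $\cS_+^{n+1}$ has a $K'$-lift, where $K'$ is a degeneration of a face of a single $K_i$.
\end{enumerate}
\end{theorem}

No semialgebraicity or smoothness of the factors is assumed. Here are some consequences of these theorems.
\begin{itemize}
\item The cone of nonnegative univariate quartics has no lift over a finite product of second-order cones, exponential cones, power cones, and arbitrary cones of dimension at most four.
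\item Every product lift of $\cS_+^r$ has a factor of dimension at least $r(r+1)/2$. Theorem~\ref{thm:sau} gives $r$.
\item Every product lift of the cone of sums of squares of degree at most $2d$ in $n$ variables, or of its dual, has a factor of dimension at least $\binom{n+2d}{n}$. Theorem~\ref{thm:sau} gives $\binom{n+d}{n}$.
\end{itemize}
The last two bounds are attained by the trivial lift.

Like~\cite{Faw,Ave,Sau}, we start from the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}. The proof of Theorem~\ref{thm:main} keeps Averkov's use of Ramsey's theorem and Saunderson's use of faces. It adds a symmetrization step, patterned on the model-theoretic fact that indiscernible sequences in a stable theory are indiscernible sets (see~\cite{Mor}). Theorem~\ref{thm:count} uses a tree in the style of Erd\H{o}s and Rado~\cite{ER}.

Theorem~\ref{thm:dim} needs a different method. If the factorization were real-analytic, part (a) would be a real counterpart of the bounds on the Hermitian rank of multiples due to D'Angelo and Lebl~\cite{DL} and Al Helal and Lebl~\cite{AL}. Local analysis of semialgebraic lifts is also central to Scheiderer's work~\cite{Sch}. For arbitrary cones, however, we only have a measurable factorization. We regularize it by passing to weak limits under a solvable group and applying Mautner's argument~\cite{Mau}.

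\subsection{Notation}

All cones are closed and convex and lie in finite-dimensional Euclidean spaces. Faces are nonempty, and a cone is a face of itself. The dual of $C$ is $C^*$, and $\dim C$ is the dimension of its span. The dual of a face is taken inside the span of that face. A cone is \emph{proper} if it is pointed and full-dimensional. Convergence of cones means Hausdorff convergence of their intersections with the unit ball. We write $[m]=\{1,\ldots,m\}$.

\subsection{Outline}

Section~\ref{sec:con} derives consequences of the main results and shows that the bounds are sharp. Section~\ref{sec:pre} collects the standard tools. Theorems~\ref{thm:main} and~\ref{thm:count} are proved in Section~\ref{sec:comb}, and Theorem~\ref{thm:dim} in Section~\ref{sec:an}. Section~\ref{sec:disc} lists some remaining questions.

\section{Consequences of the main results}\label{sec:con}

\subsection{Factors that cannot produce neighborliness}\label{sec:factors}

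\begin{proposition}\label{prop:factors}
No face of $K$ has property $\pN_k$ if either
\begin{enumerate}
\item[(i)] only finitely many faces $G$ of $K$ satisfy $\ell(G)\ge k+1$, or
\item[(ii)] $\dim K\le 2k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(x_s)_{s\in S}$ be $k$-neighborly in a face $F$ of $K$. For $|T|\le k$, let $G_T$ be the smallest face of $F$ containing $\{x_t:t\in T\}$. If $s\notin T$, we can enlarge $T$ to a $k$-element set that avoids $s$, and the associated functional shows that $x_s\notin G_T$. So the faces $G_T$ are distinct, and $\ell(G_T)\ge|T|+1$. Under (i) this bounds $\binom{|S|}{k}$, and hence $|S|$.

Under (ii), suppose that $|S|\ge2k+1$. A linear dependence among $2k+1$ of the points can be written as $\sum_{t\in T}\lambda_tx_t=\sum_{s\in R}\lambda_sx_s$, with positive coefficients, $T\cap R=\emptyset$, $|T|\le|R|$ and $R\ne\emptyset$. Then $|T|\le k$ and $x_s\in G_T$ for $s\in R$, a contradiction.
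\end{proof}

If $\ell(K)\le k+1$, then only $K$ itself can be counted in (i). Thus Theorem~\ref{thm:main} contains Theorem~\ref{thm:sau}, and factors of types (i) and (ii) may be mixed freely.

The exponential cone has $\ell=4$, so it meets the hypothesis of Theorem~\ref{thm:sau} only for $k\ge3$. It satisfies (ii) with $k=2$. For an example with long chains, take $r\ge2$ positive weights $\omega_j$ with sum one, and the generalized power cone
\[ \{(x,z)\in\RR_+^r\times\RR^s: x_1^{\omega_1}\cdots x_r^{\omega_r}\ge\|z\|\}.\]
Its boundary points with all $x_j>0$ generate extreme rays. Its other boundary points lie in the faces $\{x_j=0,\ z=0\}$, which are orthants of dimension $r-1$. So it has $\ell\ge r+1$, and yet it satisfies (i) with $k=2$.

\subsection{Cones of polynomials and matrices}

Among polynomials of degree at most $2d$ in $n$ variables, let $\Sigma_{n,2d}$ be the cone of sums of squares, and let $P_{n,2d}(X)$ be the cone of those nonnegative on $X\subseteq\RR^n$.

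\begin{corollary}\label{cor:poly}
Let $n,d\ge1$, let $X$ have nonempty interior, and let $C$ be a closed convex cone with $\Sigma_{n,2d}\subseteq C\subseteq P_{n,2d}(X)$. Every lift of $C$ or $C^*$ over a finite product of cones has a factor of dimension at least $\binom{n+2d}{n}=\dim C$.
\end{corollary}

\begin{proof}
Let $n\ge2$, and let $x_0$ be an interior point of $X$. For small $x$, let $\beta(x)\in C^*$ be evaluation at $x_0+x$. Let $\alpha(y)=\tau(\cdot-x_0,y)^{2d}\in C$. Their pairing is $\tau(x,y)^{2d}$, so $C^*$ has property $\pH_{n,d}$. So does $C$, because $\tau(x,y)=\tau(y,x)$. Now apply Theorem~\ref{thm:dim}.

Let $n=1$. Point evaluations and the polynomials $\prod_{t\in T}(x-t)^2$ show that $C^*$ has property $\pN_d$. By Lemma~\ref{lem:fact} below, a lift of $C^*$ makes $C^*$ factor through faces $F_i$ of the $K_i$. A lift of $C$ makes $C^*$ factor through the duals of such faces, and $\dim F_i^*\le\dim F_i$. In either case, Propositions~\ref{prop:transfer}(a) and~\ref{prop:factors}(ii) give $\dim K_i\ge2d+1$ for some $i$.
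\end{proof}

The case $d=1$ includes the positive semidefinite, copositive and completely positive cones. The cone $\Sigma_{1,2k}^*$ has dimension $2k+1$ and property $\pN_k$, so Proposition~\ref{prop:factors}(ii) cannot be improved.

For the claim about univariate quartics in the introduction, recall that every second-order cone and every generalized power cone has a lift over three-dimensional cones, obtained by splitting norms and geometric means into two terms at a time. The claim is then the case $n=1$, $d=2$ of the corollary.

Theorem~\ref{thm:dim}(b) also describes the case of equality. Suppose that $r\ge3$ and that $\cS_+^r$ has a lift over pointed cones of dimension at most $r(r+1)/2$. By counting dimensions, the $K'$-lift in (b) is a linear isomorphism. So one of the factors degenerates to a linear copy of $\cS_+^r$.

\subsection{Logarithmically many factors can suffice}

The standard random construction of cover-free families shows that Theorem~\ref{thm:count} has the right order, even when the factors are rays.

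\begin{proposition}\label{prop:sharp}
Let $N>k$ and $r=\lceil(k+1)2^k\ln N\rceil$. Some cone with an $\RR_+^{2r}$-lift has a $k$-neighborly family of $N$ generators of extreme rays.
\end{proposition}

\begin{proof}
Take $\{z\in\RR_+^{2r}:z_1+z_2=\cdots=z_{2r-1}+z_{2r}\}$, the cone over a cube. Choose $N$ of its generators $(w_1,1-w_1,\ldots,w_r,1-w_r)$, $w\in\{0,1\}^r$, independently and uniformly. For a $k$-element set $T$, let $f_T$ be the sum of the coordinates that vanish on all $x_t$ with $t\in T$. For $s\notin T$, the probability that $\langle f_T,x_s\rangle=0$ is $(1-2^{-k})^r<N^{-(k+1)}$. There are at most $N^{k+1}$ pairs $(T,s)$, so some choice is $k$-neighborly.
\end{proof}

\section{Technical preliminaries}\label{sec:pre}

\subsection{Measurable factorizations}

We say that $C$ \emph{factors through} cones $G_1,\ldots,G_m$ if there are maps $b_i:C\to G_i$ and $a_i:C^*\to G_i^*$ with
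\begin{equation}\label{eq:fact}
\langle f,x\rangle=\sum_{i=1}^m\langle a_i(f),b_i(x)\rangle\qquad\text{for all }x\in C,\ f\in C^*.
\end{equation}
Every summand is nonnegative. Exchanging $a_i$ and $b_i$ shows that $C^*$ then factors through $G_1^*,\ldots,G_m^*$. The next lemma combines one direction of~\cite[Theorem~1]{GPT} with the passage to faces used in~\cite{Sau}. We give the proof because we also need measurability.

\begin{lemma}\label{lem:fact}
If $C$ has a $K_1\times\cdots\times K_m$-lift, then $C$ factors through faces $F_i$ of the $K_i$, with Borel maps $a_i$ and $b_i$.
\end{lemma}

\begin{proof}
Write $C=\pi(K\cap L)$, where $K$ is the product. The smallest face $F$ of $K$ containing $K\cap L$ is a product of faces $F_i$, and $L$ meets its relative interior. Replace the ambient space by $\spn F$, and $L$ by its intersection with this space. Then $(F\cap L)^*=F^*+L^\perp$ by~\cite[Corollary~16.4.2]{Roc}. So for $x\in C$ and $f\in C^*$, the closed convex sets
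\[ F\cap L\cap\pi^{-1}(x)\qquad\text{and}\qquad F^*\cap(\pi^*f+L^\perp)\]
are nonempty. Let $b(x)$ and $a(f)$ be their points of least norm. Then $\langle a(f),b(x)\rangle=\langle\pi^*f,b(x)\rangle=\langle f,x\rangle$, and taking components gives~\eqref{eq:fact}.

Each selection is the least-norm point of a set $\{z\in Q:Pz=w\}$, where the closed convex set $Q$ and the linear map $P$ are fixed, and $w$ depends linearly on $x$ or $f$. That point is the limit, as $j\to\infty$, of the minimizer of $\|z\|^2+j\|Pz-w\|^2$ over $Q$. These minimizers are continuous in $w$, so the selections are Borel.
\end{proof}

\subsection{Results from combinatorics and analysis}

We use four classical facts.
\begin{enumerate}
\item[(F1)] \emph{Ramsey's theorem}~\cite{Ram}. Given $j$, $r$ and a finite set of colors, every coloring of the $j$-element subsets of a sufficiently large set is constant on the $j$-element subsets of some $r$-element set.
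\item[(F2)] \emph{Amenability}~\cite[Chapter~4]{Zim}. A solvable group acting by homeomorphisms on a nonempty compact metrizable space preserves a Borel probability measure.
\item[(F3)] \emph{Representation of operators}~\cite[Chapter~III]{DU}. A bounded linear map from $L^1(\RR^N)$ to a separable Hilbert space $\cH$ has the form $\psi\mapsto\int\psi\varphi$, where $\varphi:\RR^N\to\cH$ is bounded, measurable, and unique up to null sets.
\item[(F4)] \emph{Benz\'ecri's theorem}~\cite{Ben}. Let $F_j$ be proper cones in a space $E$, with interior points $e_j$. Along a subsequence, there are $A_j\in\mathrm{GL}(E)$ such that $A_jF_j$ converges to a proper cone and $A_je_j$ converges to an interior point of that cone.
\end{enumerate}
For $\varphi$ as in (F3), call $z$ a \emph{Lebesgue point}, with value $\tilde\varphi(z)\in\cH$, if the mean of $\|\varphi-\tilde\varphi(z)\|$ over the ball of radius $\varepsilon$ about $z$ tends to $0$ with $\varepsilon$. Almost every $z$ is a Lebesgue point with $\tilde\varphi(z)=\varphi(z)$. This follows from the scalar differentiation theorem, applied to $\|\varphi-f\|$ for $f$ in a countable dense subset of $\cH$.

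\section{Closure operators and the proofs of Theorems~\ref{thm:main} and~\ref{thm:count}}\label{sec:comb}

A \emph{closure operator} on a set $S$ is a monotone idempotent map $\cl$ on the subsets of $S$ such that $T\subseteq\cl(T)$. Its \emph{length} is the largest number of members of a strictly increasing chain of closed sets. We say that operators $\cl_1,\ldots,\cl_m$ \emph{$k$-separate} a set $W\subseteq S$ if, for every $k$-element set $T\subset W$ and every $s\in W\setminus T$, there is an $i$ with $s\notin\cl_i(T)$.

\begin{lemma}\label{lem:single}
Fix $k,m,h,r$. Let $S$ be a sufficiently large finite set that is $k$-separated by closure operators $\cl_1,\ldots,\cl_m$ of length at most $h$. Then one of these operators alone $k$-separates a subset of size at least $r$.
\end{lemma}

\begin{proof}
Order $S$. Color each set $R=\{s_1<\cdots<s_{k+1}\}$ by
\[ \{(i,j)\in[m]\times[k+1]: s_j\in\cl_i(R\setminus\{s_j\})\}.\]
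By (F1), there is a set $W$ of size $\max(r,k+h)$ whose $(k+1)$-element subsets all have the same color $\Gamma$.

We claim that if $(i,j)\in\Gamma$ and $j\le k$, then $(i,j+1)\in\Gamma$. Take $k+h$ elements of $W$. Let $B$ consist of the first $j-1$ and the last $k-j$ of them, and let $w_1<\cdots<w_{h+1}$ be the others. In $B\cup\{w_l,w_{l+1}\}$, the elements $w_l$ and $w_{l+1}$ occupy positions $j$ and $j+1$. Hence $w_l\in\cl_i(B\cup\{w_{l+1}\})$, and so
\[ \cl_i(B\cup\{w_1\})\subseteq\cdots\subseteq\cl_i(B\cup\{w_{h+1}\}).\]
Since the length is at most $h$, two consecutive sets coincide. Thus $w_{l+1}\in\cl_i(B\cup\{w_l\})$ for some $l$, which proves the claim.

Because $S$ is $k$-separated, $(i,k+1)\notin\Gamma$ for some $i$. By the claim, $(i,j)\notin\Gamma$ for every $j$. This says that $\cl_i$ alone $k$-separates $W$.
\end{proof}

When the lengths are at most $k+1$, Ramsey's theorem can be avoided.

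\begin{lemma}\label{lem:tree}
If a finite set $S$ is $k$-separated by $m$ closure operators of length at most $k+1$, then $|S|\le\sum_{j=1}^k(j+1)^m\le k(k+1)^m$.
\end{lemma}

\begin{proof}
We build a tree of subsets of $S$, called cells. Each cell at level $j$ carries a list of $j$ distinct \emph{pivots} that lie outside it. The only cell at level $0$ is $S$. For $1\le j\le k$, take a cell at level $j-1$, with pivots $t_1,\ldots,t_{j-1}$, and partition it according to the value of
\[ I_j(s)=\{i\in[m]: s\in\cl_i(\{t_1,\ldots,t_{j-1}\})\}.\]
Remove one element $t_j$ from each nonempty part. What remains of that part is a possibly empty cell at level $j$, with pivots $t_1,\ldots,t_j$.

A cell at level $j$ is determined by the sequence $I_1(t_j)\subseteq\cdots\subseteq I_j(t_j)$. There are $(j+1)^m$ nested sequences of $j$ subsets of $[m]$. So at most $\sum_{j=1}^k(j+1)^m$ elements are removed, and it suffices to show that the cells at level $k$ are empty.

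Suppose that $s$ lies in such a cell, with pivots $t_1,\ldots,t_k$. Put $T_j=\{t_1,\ldots,t_j\}$ and fix $i$. If $t_j\in\cl_i(T_{j-1})$ for some $j$, then $i\in I_j(t_j)=I_j(s)$, so $s\in\cl_i(T_k)$. Otherwise $\cl_i(T_0)\subsetneq\cdots\subsetneq\cl_i(T_k)$ is a chain with $k+1$ members. It cannot be extended, so $\cl_i(T_k)=S$. Thus $s\in\cl_i(T_k)$ for every $i$, which contradicts $k$-separation.
\end{proof}

\begin{proposition}\label{prop:transfer}
Suppose that $C$ factors through $G_1,\ldots,G_m$.
\begin{enumerate}
\item[(a)] If $C$ has property $\pN_k$, then so does some $G_i$.
\item[(b)] If $\ell(G_i)\le k+1$ for all $i$, then $k$-neighborly families in $C$ have size at most $k(k+1)^m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(x_s)_{s\in S}$ be $k$-neighborly in $C$. For $T\subseteq S$, let $E_i(T)$ be the common zero set in $G_i$ of all $a\in G_i^*$ that vanish on $\{b_i(x_t):t\in T\}$. This is a face of $G_i$, and
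\[ \cl_i(T)=\{s\in S: b_i(x_s)\in E_i(T)\}\]
is a closure operator. A strict chain of closed sets $T$ gives a strict chain of faces $E_i(T)$, so $\cl_i$ has length at most $\ell(G_i)$.

Let $|T|=k$ and $s\notin T$. The summands in~\eqref{eq:fact} are nonnegative, so every $a_i(f_T)$ vanishes on $b_i(x_t)$ for all $t\in T$. On the other hand, $\langle a_i(f_T),b_i(x_s)\rangle>0$ for some $i$. So the operators $k$-separate $S$, and (b) follows from Lemma~\ref{lem:tree}.

Now suppose that $\cl_i$ alone $k$-separates a set $W$ with $|W|>k$. Given a $k$-element set $T\subset W$, choose for each $s\in W\setminus T$ an element of $G_i^*$ that vanishes on $\{b_i(x_t):t\in T\}$ and is positive at $b_i(x_s)$. The sums of these elements show that $(b_i(x_s))_{s\in W}$ is $k$-neighborly in $G_i$. If $C$ has property $\pN_k$, then Lemma~\ref{lem:single}, with $h=\max_i\ell(G_i)$, provides arbitrarily large such sets $W$. Some index $i$ occurs for arbitrarily large $W$, which proves (a).
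\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:count}]
By Lemma~\ref{lem:fact}, a cone with a $K_1\times\cdots\times K_m$-lift factors through faces $F_i$ of the $K_i$, and $\ell(F_i)\le\ell(K_i)$. Proposition~\ref{prop:transfer} therefore gives Theorem~\ref{thm:count} and the implication (b)$\Rightarrow$(a) of Theorem~\ref{thm:main}. Conversely, a face $F$ of $K_i$ equals $K_i\cap\spn F$, so it has a $K_1\times\cdots\times K_m$-lift. This gives (a)$\Rightarrow$(b).
\end{proof}

\section{Limits of factorizations and the proof of Theorem~\ref{thm:dim}}\label{sec:an}

Fix $n\ge2$, and let $Z=\RR^n\times\RR^n$, with points $z=(x,y)=(u,v;p,q)$. A product lift splits a function comparable to $\tau^{2d}$ into $m$ nonnegative summands of finite rank. We will show that, in a suitable weak limit, each summand becomes a constant multiple of $\tau^{2d}$.

\subsection{A fixed point lemma}

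For $w\in\RR^{n-1}$, $t\in\RR$ and $\lambda>0$, define
\begin{align*}
\theta_w(z)&=(u+w,\,v;\ p,\,q-\langle w,p\rangle), & \rho_t(z)&=(u,\,v+t;\ p,\,q-t),\\
\theta'_w(z)&=(u,\,v-\langle w,u\rangle;\ p+w,\,q), & \delta_\lambda(z)&=(\lambda u,\,v;\ \lambda^{-1}p,\,q).
\end{align*}
These maps preserve $\tau$ and Lebesgue measure, and each acts by separate affine maps on $x$ and $y$. The $\rho_t$ commute with all of them, and
\begin{equation}\label{eq:rel}
\theta_w\theta'_{w'}=\rho_{\langle w,w'\rangle}\theta'_{w'}\theta_w,\qquad
\delta_\lambda\theta_w\delta_\lambda^{-1}=\theta_{\lambda w},\qquad
\delta_\lambda\theta'_w\delta_\lambda^{-1}=\theta'_{w/\lambda}.
\end{equation}
Let $H$ be the Heisenberg group generated by the $\theta_w$ and $\theta'_w$. It contains every $\rho_t$, because $n\ge2$. It is transitive on each level set of $\tau$, since we can move $u$, $p$ and $q$ to zero in turn. Let $G$ be the group generated by $H$ and the $\delta_\lambda$. By~\eqref{eq:rel}, $G$ is solvable.

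\begin{lemma}\label{lem:fixed}
Let $\Omega$ be a nonempty weak-$*$ closed set of tuples $g=(g_1,\ldots,g_m)$ of elements of the unit ball of $L^\infty(Z)$. Suppose that $g\circ\gamma\in\Omega$ for all $g\in\Omega$ and $\gamma\in G$. Then $\Omega$ contains a tuple in which every $g_i$ is almost everywhere equal to a function of $\tau$.
\end{lemma}

\begin{proof}
The set $\Omega$ is compact and metrizable. By (F2) it carries a $G$-invariant probability measure $\mu$. We show that every point of the support of $\mu$ has the required form.

Fix $i$. For $\psi\in L^1(Z)$, let $\Phi\psi$ be the continuous function $g\mapsto\int\psi g_i$ on $\Omega$. Then $\|\Phi\psi\|_{L^2(\mu)}\le\|\psi\|_1$. Let $\cH$ be the closure of the range of $\Phi$ in $L^2(\mu)$. The formula $(V_\gamma f)(g)=f(g\circ\gamma)$ defines a representation of $G$ by isometries of $L^2(\mu)$, and
\begin{equation}\label{eq:equiv}
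V_\gamma\Phi\psi=\Phi(\psi\circ\gamma^{-1}).
\end{equation}
In particular, $\cH$ is invariant. As $w\to0$, both $\psi\circ\theta_{-w}$ and $\psi\circ\theta'_{-w}$ tend to $\psi$ in $L^1$. By density, $V_{\theta_w}f\to f$ and $V_{\theta'_w}f\to f$ for every $f\in\cH$.

Use (F3) to write $\Phi\psi=\int\psi\varphi$, and let $Z_0$ be the set of Lebesgue points of $\varphi$. By~\eqref{eq:equiv} and uniqueness, $\varphi\circ\gamma=V_\gamma\varphi$ almost everywhere, for each $\gamma\in G$. An invertible affine map sends balls to ellipsoids of bounded eccentricity, and $V_\gamma$ is an isometry. Hence $Z_0$ is $G$-invariant, and
\begin{equation}\label{eq:point}
\tilde\varphi(\gamma z)=V_\gamma\tilde\varphi(z)\qquad\text{for all }z\in Z_0,\ \gamma\in G.
\end{equation}

Take $z\in Z_0$. Its $H$-orbit contains $z'=(0,\tau(z);0,0)$, which is fixed by every $\delta_\lambda$. So $f=\tilde\varphi(z')$ is fixed by every $V_{\delta_\lambda}$. We now use Mautner's argument. By~\eqref{eq:rel},
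\[ \|V_{\theta_w}f-f\|=\|V_{\delta_\lambda}V_{\theta_w}V_{\delta_\lambda}^{-1}f-f\|=\|V_{\theta_{\lambda w}}f-f\|,\]
and the right side tends to $0$ as $\lambda\to0$. Thus $V_{\theta_w}f=f$. Letting $\lambda\to\infty$ gives $V_{\theta'_w}f=f$ in the same way. So $H$ fixes $f$, and by~\eqref{eq:point} the function $\tilde\varphi$ is constant on the $H$-orbit of $z$.

It follows that $\Phi(\psi\circ\gamma^{-1})=\Phi\psi$ in $L^2(\mu)$ for all $\gamma\in H$ and all $\psi$. Both sides are continuous on $\Omega$, so they agree on the support of $\mu$. For $g$ in the support, we conclude that $g_i\circ\gamma=g_i$ almost everywhere, for each $\gamma\in H$.

Finally, use $(u,p,q,\tau)$ as coordinates on $Z$. The maps $\rho_t$ and $\theta'_w$ become translations in $q$ and $p$, so up to a null set $g_i$ depends only on $(u,\tau)$. On such functions $\theta_w$ acts by translation in $u$. So up to a null set $g_i$ depends only on $\tau$.
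\end{proof}

\subsection{Weak limits of factorizations}

For a cone $F$, let $\cM_0(F)$ be the set of $g\in L^\infty(Z)$ with $0\le g\le1$ such that
\[ \tau(x,y)^{2d}g(x,y)=\langle a(y),b(x)\rangle\quad\text{almost everywhere}\]
for some bounded Borel maps $b:\RR^n\to F$ and $a:\RR^n\to F^*$. Let $\cM(F)$ be its weak-$*$ closure. Both sets are invariant under $G$. They are also invariant under the dilations
\[ \Delta_\lambda(z)=(\lambda u,\lambda^2v;\ \lambda p,\lambda^2q),\qquad\lambda>0,\]
because these act separately on $x$ and $y$ and multiply $\tau$ by $\lambda^2$.

\begin{lemma}\label{lem:const}
Suppose that $g\in\cM(F)$ is a function of $\tau$. Then $g$ is constant almost everywhere. If the constant is nonzero, then $\dim F\ge\binom{n+2d}{n}$.
\end{lemma}

\begin{proof}
Put $D=\dim F$. For compactly supported continuous functions $\xi,\eta$ on $\RR^n$, let
\[ B_g(\xi,\eta)=\int_Z\xi(x)\eta(y)\,\tau(x,y)^{2d}g(x,y)\,dx\,dy.\]
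For an element of $\cM_0(F)$, this form equals $\langle\int\eta a,\int\xi b\rangle$, so it has rank at most $D$. Each minor of the form is weak-$*$ continuous in $g$. The rank bound therefore holds on all of $\cM(F)$.

Write $\tau^{2d}g=h(\tau)$, with $h$ measurable and $0\le h(t)\le t^{2d}$. The functions $\xi$ with $B_g(\xi,\cdot)=0$ form a subspace of codimension at most $D$. For such a $\xi$, the function
\[ y\longmapsto\int\xi(x)h(\tau(x,y))\,dx=\int\xi(u,v-q-\langle u,p\rangle)h(v)\,du\,dv\]
is continuous and vanishes almost everywhere, so it vanishes everywhere. Hence the locally integrable functions $h(\tau(\cdot,y))$, $y\in\RR^n$, span a space of dimension at most $D$.

In particular, there is a relation $\sum_{j=0}^Dc_jh(v+ju_1)=0$ with some $c_l\ne0$. Apply the operator $\prod_{j\ne l}(\partial_{u_1}-j\partial_v)$, in the sense of distributions. It annihilates all terms but one, and leaves
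\[ c_l\prod_{j\ne l}(l-j)\cdot h^{(D)}(v+lu_1)=0.\]
So $h$ agrees almost everywhere with a polynomial. The bound $0\le h(t)\le t^{2d}$ holds on the whole line, so this polynomial has degree at most $2d$ and is divisible by $t^{2d}$. Thus $g$ is constant.

If the constant is nonzero, the polynomials $\tau(\cdot,y)^{2d}$ span a space of dimension at most $D$. This space contains the coefficient of each monomial $p^\nu q^j$ in $\tau^{2d}$. For $|\nu|+j\le2d$, that coefficient is a nonzero multiple of $u^\nu v^{2d-|\nu|-j}$. These are all the monomials in $x$ of degree at most $2d$, so $D\ge\binom{n+2d}{n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(a)]
Take $U,c,\alpha,\beta$ from Definition~\ref{def:H}, and $F_i,a_i,b_i$ from Lemma~\ref{lem:fact}. Define
\[ g_i^0(x,y)=\frac{\langle a_i(\alpha(y)),b_i(\beta(x))\rangle}{\tau(x,y)^{2d}}\]
when $x,y\in U$ and $\tau(x,y)\ne0$, and put $g_i^0=0$ elsewhere. Then $0\le g_i^0\le1$, and $\sum_ig_i^0\ge c$ almost everywhere on $U\times U$. Replace $a_i\circ\alpha$ and $b_i\circ\beta$ by zero outside $U$ and wherever their norms exceed $j$. This gives elements of $\cM_0(F_i)$ that converge pointwise and boundedly to $g_i^0$ as $j\to\infty$. So $g_i^0\in\cM(F_i)$.

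The set
\[ \Omega=\Big\{g\in\cM(F_1)\times\cdots\times\cM(F_m):\ \sum_ig_i\ge c\text{ almost everywhere on }Z\Big\}\]
is weak-$*$ closed and $G$-invariant. The sets $\Delta_\lambda^{-1}(U\times U)$ exhaust $Z$ as $\lambda\to0$. Hence every weak-$*$ cluster point of $g^0\circ\Delta_\lambda$, as $\lambda\to0$, lies in $\Omega$, and $\Omega$ is nonempty.

By Lemmas~\ref{lem:fixed} and~\ref{lem:const}, $\Omega$ contains a tuple of constants. Their sum is at least $c$, so
\begin{equation}\label{eq:kappa}
\text{some }\cM(F_i)\text{ contains a constant }\kappa>0.
\end{equation}
Lemma~\ref{lem:const} now gives $\dim K_i\ge\dim F_i\ge\binom{n+2d}{n}$.
\end{proof}

\subsection{Passing to a single cone}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(b)]
Let $F=F_i$ be as in~\eqref{eq:kappa}. It is a proper cone in its span, whose dimension we call $D$. Choose a sequence in $\cM_0(F)$ that converges weak-$*$ to $\kappa$, with factorizing maps $a^j$ and $b^j$.

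Put $\hat x=(u,v,1)$ and $\hat y=(p,1,q)$, so that $\tau=\langle\hat x,\hat y\rangle$. Choose nonnegative compactly supported continuous functions $\xi_1,\xi_2,\ldots$ and $\eta_1,\eta_2,\ldots$ such that the matrices
\[ X_r=\int\xi_r(x)\,\hat x\hat x^T\,dx,\qquad Y_s=\int\eta_s(y)\,\hat y\hat y^T\,dy\]
have trace one, and the closure of each of the two sequences contains every rank-one matrix of trace one in $\cS_+^{n+1}$. Normalized bump functions with rational centers and radii will do. The vectors $b_r^j=\int\xi_rb^j\in F$ and $a_s^j=\int\eta_sa^j\in F^*$ satisfy
\[ 0\le\langle a_s^j,b_r^j\rangle\le\tr(X_rY_s)\le1,\qquad\lim_{j\to\infty}\langle a_s^j,b_r^j\rangle=\kappa\tr(X_rY_s).\]

We next normalize these vectors. Let $z_j$ be the centroid of the convex hull of $b_1^j,\ldots,b_j^j$. By Minkowski's centroid inequality, this polytope contains $z_j+(z_j-b_r^j)/D$ for $r\le j$. So $(D+1)z_j-b_r^j\in F$. Adding a small interior vector of $F$ to $(D+1)z_j$ gives an interior point $e_j$ with
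\[ e_j-b_r^j\in F\quad\text{and}\quad\langle a_s^j,e_j\rangle\le D+2\qquad\text{for all }r,s\le j.\]
By (F4), along a subsequence we have $A_jF\to K'$ and $A_je_j\to e$, where $K'$ is proper and $e$ is interior to $K'$. Since $K'$ is pointed, the sets $A_jF\cap(A_je_j-A_jF)$ are uniformly bounded for large $j$. Since $e$ is interior, $A_jF$ contains a ball of fixed radius about $A_je_j$ for large $j$. So the vectors $A_jb_r^j$ and $A_j^{-T}a_s^j$ with $r,s\le j$ are bounded by a single constant. A diagonal subsequence gives limits $\bar b_r\in K'$ and $\bar a_s\in(K')^*$ with
\[ \sup_r\|\bar b_r\|<\infty,\qquad\langle\bar a_s,\bar b_r\rangle=\kappa\tr(X_rY_s).\]

Let $L$ be the span of the $\bar b_r$. The $Y_s$ span the symmetric matrices, so $\bar b_r\mapsto X_r$ extends to a well-defined linear map $\pi$ on $L$. It satisfies $\kappa\tr(\pi(z)Y_s)=\langle\bar a_s,z\rangle$ for all $s$ and all $z\in L$. By the choice of the $Y_s$, this shows that $\pi(K'\cap L)\subseteq\cS_+^{n+1}$. Conversely, the closure of $\{\bar b_r\}$ is a compact subset of $K'\cap L$. Its image contains the closure of $\{X_r\}$, and hence a generator of every extreme ray of $\cS_+^{n+1}$. So $\pi(K'\cap L)=\cS_+^{n+1}$.
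\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that taking finite products cannot create property $\pN_k$, and cannot lower the dimension needed to represent the basic cones of semidefinite and polynomial optimization. Two quantitative questions remain.

First, Theorem~\ref{thm:count} and Proposition~\ref{prop:sharp} determine the least possible number of factors only up to a constant that depends on $k$. We do not know the right dependence on $k$. Particular neighborly cones may also need many more factors than neighborliness alone requires.

Second, the proof of Theorem~\ref{thm:dim} relies on compactness. It gives no explicit bound on the number of lower-dimensional cones needed to approximate $\cS_+^r$ to a given accuracy. An effective version of Lemma~\ref{lem:fixed} would be a natural step toward such a bound.

\begin{thebibliography}{FGP+22}

\bibitem[AL25]{AL} A.~Al Helal and J.~Lebl. Hermitian rank in ideal powers. arXiv:2503.05976, 2025.

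\bibitem[Ave19]{Ave} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3(1):128--151, 2019.

\bibitem[Ben60]{Ben} J.-P.~Benz\'ecri. Sur les vari\'et\'es localement affines et localement projectives. \emph{Bull. Soc. Math. France}, 88:229--332, 1960.

\bibitem[DL12]{DL} J.~P.~D'Angelo and J.~Lebl. Pfister's theorem fails in the Hermitian case. \emph{Proc. Amer. Math. Soc.}, 140:1151--1157, 2012.

\bibitem[DU77]{DU} J.~Diestel and J.~J.~Uhl. \emph{Vector Measures}. American Mathematical Society, 1977.

\bibitem[ER52]{ER} P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proc. London Math. Soc.} (3), 2:417--439, 1952.

\bibitem[Faw19]{Faw} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 175:109--118, 2019.

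\bibitem[FGP+22]{FGPST} H.~Fawzi, J.~Gouveia, P.~A.~Parrilo, J.~Saunderson, and R.~R.~Thomas. Lifting for simplicity: concise descriptions of convex sets. \emph{SIAM Review}, 64(4):866--918, 2022.

\bibitem[GPT13]{GPT} J.~Gouveia, P.~A.~Parrilo, and R.~R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38(2):248--264, 2013.

\bibitem[Mau57]{Mau} F.~I.~Mautner. Geodesic flows on symmetric Riemann spaces. \emph{Ann. of Math.}, 65:416--431, 1957.

\bibitem[Mor65]{Mor} M.~Morley. Categoricity in power. \emph{Trans. Amer. Math. Soc.}, 114:514--538, 1965.

\bibitem[Ram30]{Ram} F.~P.~Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.} (2), 30:264--286, 1930.

\bibitem[Roc70]{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sau20]{Sau} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.}, 30(1):1033--1047, 2020. arXiv:1902.06401.

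\bibitem[Sch18]{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2(1):26--44, 2018.

\bibitem[Zim84]{Zim} R.~J.~Zimmer. \emph{Ergodic Theory and Semisimple Groups}. Birkh\"auser, 1984.

\end{thebibliography}

\end{document}
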